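\documentclass{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\AGL}{\operatorname{AGL}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\avg}{\operatorname{avg}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\title{An Obstruction to Stable and Sensitive Pooling\\ on Two-Dimensional Data}
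\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pooling should make features stable to small transformations without erasing other differences between signals.
We prove that no architecture can guarantee both, even on low-dimensional data.
For every nondiscrete closed affine group, we construct a compact subset of $\bL^2(\bR^d)$ of Assouad dimension at most two on which no stable Hilbert-valued feature map has a lower Lipschitz bound in the orbit metric.
For exactly invariant features, the same holds for every infinite closed affine group.
The proof rests on a general principle: the Euclidean distortion of any geodesic space is approached by uniformly doubling subsets of products of its rescaled copies with a Euclidean space.
In particular, uniformly doubling subsets of Wasserstein space, and of Hadamard spaces, can have arbitrarily large Euclidean distortion.
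\end{abstract}

\section{Introduction}

A feature map $\Theta$ converts a signal $f\in\bL^2(\bR^d)$ into a vector in a Hilbert space, where it can be compared with other signals.
When a group $G$ of affine maps acts on the signals, one asks that small transformations have little effect:
\[
\norm{\Theta(g\cdot f)-\Theta(f)}\leq C\dist(g,e)\norm{f}.
\]
King, Mixon, Perlmutter, and Ver Hoef~\cite{KMPV} recently proved bounds of this type for the pooled wavelet coefficients of their transversal pooling networks, with the aim of combining stability with sensitivity.
Upper bounds address only the first of these aims, since a constant map satisfies all of them.
In this paper, we ask whether they can be accompanied by a lower bound.
Three considerations shape the question:
\begin{enumerate}
\item[(a)] at a minimum, signals that no transformation brings close together should receive proportionally different features;
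\item[(b)] the answer should not depend on a choice of templates, pooling regions, or depth; and
\item[(c)] a lower bound is needed only on the data, whose intrinsic dimension is often believed to be small.
\end{enumerate}

Consideration~(c) is what makes the question difficult.
Invariants with two-sided Lipschitz bounds exist whenever the signal space is finite-dimensional, and the standard obstructions in infinite dimensions use configurations of growing dimension, such as cubes and tori.
One might therefore expect the intrinsic dimension of the data to play the role of the ambient dimension.

We show that it does not.
For every closed affine group of positive dimension, there is a compact family of signals that is at most two-dimensional, both before and after dividing by the group, on which no stable feature map satisfies~(a).
We first review the literature and then describe our results in Section~\ref{sec:overview}.

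\subsection{Related Work}

\subsubsection{Pooling and Scattering}

Stability estimates are available for scattering transforms~\cite{Mal,NT}, for convolutional kernel networks~\cite{BM}, and for transversal pooling~\cite{KMPV}.
Lower bounds are best understood for \emph{max filters}, which pool a template's response over an entire group.
For a finite group acting on a finite-dimensional space, sufficiently many generic max filters form a bilipschitz map on the orbit space~\cite{CIMP,BT}.

\subsubsection{Bilipschitz Invariant Theory}

Every quotient of a finite-dimensional Euclidean space by a closed group of isometries admits a bilipschitz embedding into Hilbert space; see~\cite{EB,Zol} and the discussion in~\cite{BDM}.
So does every quotient of a Hilbert space by a finite group~\cite{BDM}.
Khot and Naor~\cite{KN} showed that the required distortion can grow like the square root of the dimension.
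Cahill, Iverson, and Mixon~\cite{CIM} asked whether $\ell^2(\bZ)$ modulo shifts embeds.
Das and Rosendal~\cite{DR} recently answered no, by finding nearly isometric copies of finite subsets of high-dimensional flat tori in this quotient.
Our Proposition~\ref{prop:transplant} is a step of the same kind.
It treats all affine groups and approximate invariance, while the reduction to dimension two requires a separate argument.

\subsubsection{Doubling Spaces}

A metric space is \emph{doubling} if every set is covered by a bounded number of sets of half its diameter.
Such spaces admit bi-H\"older embeddings into Euclidean space~\cite{Ass}, but need not admit bilipschitz embeddings into Hilbert space.
The classical examples are the Heisenberg group~\cite{Sem} and Laakso spaces~\cite{Laa,LP}.
Neither can be used here.
Both fail to be Markov $2$-convex~\cite{Li,MN}, whereas Euclidean orbit spaces are nonnegatively curved, and such spaces are uniformly Markov $2$-convex by work of Austin and Naor (see~\cite[Section~1.4.1]{ANN}).

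The closest work to ours is the recent negative solution~\cite{OAI} of the Lang--Plaut problem~\cite{LP}, which gives a doubling subset of Hilbert space that embeds in no finite-dimensional normed space.
The skeleton of Section~\ref{sec:transference} consists of offset sheets over thin horizontal and wide vertical strips, examined at a lexicographically extremal pair of derivatives.
This skeleton is modeled on that counterexample as we understand it, and we claim no credit for it.
What we add is to let the offsets \emph{travel} along geodesics of a non-Euclidean space, and to compare the energy of that motion in the source and in the target.
This yields an obstruction for targets of infinite dimension.

\subsection{Overview and Roadmap}\label{sec:overview}

\paragraph{The main idea.}
Suppose a finite set $\Gamma$ is hard to embed in Hilbert space.
We lay $\Gamma$ out over the plane like a wiring diagram, with one family of rows for each point and one family of columns for each pair of points.
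At most two wires pass over any point, so the diagram is two-dimensional.
A single diagram is easy to embed, since the wires are long and an embedding can drift slowly along them.
We therefore draw smaller diagrams on every wire, indefinitely.
At a location where an embedding stretches the most, it has no slack left for drifting, and an embedding of $\Gamma$ can be read from the rows.

\paragraph{Contributions.}
Our results are as follows.
\begin{enumerate}
\item
We determine exactly which closed affine groups admit stable and sensitive features, for both exact and approximate invariance.
The answer is the same for two-dimensional data as for all of $\bL^2(\bR^d)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:dichotomy}).
\item
We transfer the Euclidean distortion of an arbitrary geodesic space to two-dimensional sets, with no loss in the constant (Theorem~\ref{thm:transference}).
\item
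We deduce that the doubling property does not control Euclidean distortion for subsets of Wasserstein space or of Hadamard spaces (Examples~\ref{ex:wasserstein} and~\ref{ex:hadamard}).
\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:features} gives the definitions and states the main theorem.
Section~\ref{sec:transference} proves the transference theorem and applies it to several spaces.
Section~\ref{sec:affine} realizes the resulting sets as families of signals and completes the proof of the main theorem.
Proofs of three standard facts appear in Appendix~\ref{app:standard}.

\section{Stable and Sensitive Feature Maps}\label{sec:features}

\subsection{Setup and Notation}

All Hilbert spaces are real.
The affine group $\AGL=\GL(\bR^d)\ltimes\bR^d$, $d\geq1$, acts on $\bL^2(\bR^d)$ by the strongly continuous unitary representation
\[
(g\cdot f)(x)=|\det A|^{-1/2}f(A^{-1}(x-b)),\qquad g=(A,b).
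\]
Whenever a group $G$ acts by isometries on a Hilbert space, we write
\[
d_G(f,f')=\inf_{g\in G}\norm{g\cdot f-f'}
\]
for the orbit pseudometric.

The \emph{Euclidean distortion} $c_2(X)$ of a metric space $X$ is the infimum of all $D$ for which some map $F$ from $X$ to a Hilbert space satisfies
\begin{equation}\label{eq:embedding}
\dist(x,y)\leq\norm{F(x)-F(y)}\leq D\dist(x,y),\qquad x,y\in X.
\end{equation}
We use two classical facts.
First, $c_2(X)$ is the supremum of $c_2(E)$ over finite $E\subseteq X$ (see, e.g.,~\cite[Proposition~31]{CIM}).
Second, a Lipschitz map from an open subset of $\bR^k$ to a Hilbert space is Fr\'echet differentiable almost everywhere, and when $k=1$ it is the integral of its derivative~\cite[Chapters~5 and~6]{BL}.

We write $rX$ for $X$ with its metric multiplied by $r>0$.
Products carry the Pythagorean metric, in which squared distances add.
For $0<r\leq R$, let $\cN_X(R,r)$ be the least number such that every subset of $X$ of diameter at most $R$ is covered by that many sets of diameter at most $r$.
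This number does not increase on passing to subsets, and $\cN_X(R,r)\leq\cN_X(R,s)\cN_X(s,r)$ for $r\leq s\leq R$.

\begin{defn}
A pseudometric space $X$ is \emph{two-dimensional with constant $C$} if
\[
\cN_X(R,r)\leq C\,(R/r)^2\ln(eR/r),\qquad 0<r\leq R.
\]
\end{defn}

Such a space has Assouad dimension at most two, and its doubling constant is bounded in terms of $C$.

\subsection{Stability, Sensitivity, and the Main Theorem}

Let $G\leq\AGL$ be closed.
A \emph{tolerance} is a function $\ell:G\to[0,\infty)$ with $\ell(e)=0$ that is continuous at $e$.

\begin{defn}
A map $\Theta$ from $\bL^2(\bR^d)$ to a Hilbert space is
\begin{itemize}
\item[(a)] \emph{$\ell$-stable} if there is $C>0$ such that for all $f,f'\in\bL^2(\bR^d)$ and $g\in G$,
\begin{equation}\label{eq:stable}
\norm{\Theta(f)-\Theta(f')}\leq C\norm{f-f'},
\qquad
\norm{\Theta(g\cdot f)-\Theta(f)}\leq C\,\ell(g)\norm{f};
\end{equation}
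\item[(b)] \emph{sensitive on $\cS\subseteq\bL^2(\bR^d)$} if there is $c>0$ such that $\norm{\Theta(f)-\Theta(f')}\geq c\,d_G(f,f')$ for all $f,f'\in\cS$.
\end{itemize}
\end{defn}

The choice $\ell=0$ gives Lipschitz invariants.
The choice $\ell(g)=\dist(g,e)$ gives the form of the group-Lipschitz bounds in~\cite[Section~3]{KMPV}.
Any countable family of coefficients with such bounds becomes an $\ell$-stable map after weighting.
Our notion of sensitivity is deliberately weak, in that it never asks $\Theta$ to distinguish $f$ from $g\cdot f$, however large $g$ may be.

\begin{thm}[Main Theorem]\label{thm:main}
Let $G\leq\AGL$ be closed and let $\ell$ be a tolerance.
Assume either that $G$ is not discrete, or that $G$ is infinite and $\ell=0$.
Then there is a compact set $\cS\subseteq\bL^2(\bR^d)$ such that
\begin{itemize}
\item[(a)] $\cS$ is two-dimensional with a universal constant, both in the norm metric and in $d_G$; and
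\item[(b)] $d_{\AGL}$ is a metric on $\cS$, and every $\ell$-stable map $\Theta$ satisfies
\[
\inf_{\substack{f,f'\in\cS\\ f\neq f'}}\frac{\norm{\Theta(f)-\Theta(f')}}{d_{\AGL}(f,f')}=0.
\]
\end{itemize}
In particular, since $d_{\AGL}\leq d_G$, no $\ell$-stable map is sensitive on $\cS$.
\end{thm}

The proof is completed in Section~\ref{sec:affine}.
The hypotheses on $G$ cannot be weakened, as the next result shows.

\begin{cor}\label{cor:dichotomy}
Let $G\leq\AGL$ be closed, and consider the following statements.
\begin{itemize}
\item[(i)] Some $\ell$-stable map is sensitive on all of $\bL^2(\bR^d)$.
\item[(ii)] For every compact $\cS$ that is two-dimensional in both the norm metric and $d_G$, some $\ell$-stable map is sensitive on $\cS$.
\end{itemize}
If $\ell=0$, then each statement holds if and only if $G$ is finite.
If $\ell(g)=\dist(g,e)$ for a metric that induces the topology of $G$, then each holds if and only if $G$ is discrete.
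\end{cor}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies the stated condition on $G$ by Theorem~\ref{thm:main}.
If $G$ is finite, then $c_2(X/G)\leq\Upsilon(G)c_2(X)$ for every isometric action on a metric space $X$, where $\Upsilon(G)<\infty$ depends only on $G$~\cite[Theorem~7]{BDM}.
Taking $X=\bL^2(\bR^d)$ gives~(i) for $\ell=0$.
If $G$ is discrete, then $\dist(g,e)$ is bounded below for $g\neq e$, and the identity map satisfies~(i).
\end{proof}

The conclusion of Theorem~\ref{thm:main} is also close to the best possible, since a logarithmic loss in the lower bound removes the obstruction.
This follows from Assouad's construction~\cite{Ass}; see Appendix~\ref{app:standard}.

\begin{prop}\label{prop:log}
Suppose $\cS\subseteq\bL^2(\bR^d)$ is doubling and has diameter at most $1$ in $d_G$.
Then some $0$-stable map satisfies $\norm{\Theta(f)-\Theta(f')}\geq\delta/(6\log_2(6/\delta))$ whenever $f,f'\in\cS$ and $\delta=d_G(f,f')>0$.
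\end{prop}

\section{Euclidean Distortion of Two-Dimensional Sets}\label{sec:transference}

The following theorem is the heart of the paper, and it does not involve groups.

\begin{thm}[Transference]\label{thm:transference}
Let $Z$ be a geodesic metric space and let $1\leq D_0<c_2(Z)$.
Then some product $\bR^k\times r_1Z\times\cdots\times r_mZ$ contains a finite set $E$ that is two-dimensional with constant $10^{10}$ and satisfies $c_2(E)>D_0$.
\end{thm}

Every such product has Euclidean distortion at most $c_2(Z)$, so the range of $D_0$ is optimal.
The proof relies on a construction and two lemmas.

\subsection{Rows, Columns, and Sheets}\label{sec:construction}

Fix a set $\Gamma=\{z_1,\ldots,z_n\}\subseteq Z$ with $n\geq2$ and diameter at most $1$, and write $d_{ij}=\dist(z_i,z_j)$.
Fix an integer $L\geq1$ and put $T=n+L$.
For each ordered pair $(i,j)$, including $i=j$, let $\gamma_{ij}:\bR\to Z$ be the $2T$-periodic path that
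\begin{itemize}
\item rests at $z_i$ during $[0,n]$ and follows a geodesic to $z_j$ at speed $d_{ij}/L$ during $[n,T]$, then
\item rests at $z_j$ during $[T,T+n]$ and returns along the same geodesic at the same speed during $[T+n,2T]$.
\end{itemize}
Let $Z'=Z\times\bR$, with base point $o=(z_1,0)$.

For an integer $W\geq1$, the \emph{pattern of width $W$} consists of the following strips $\Pi\subseteq\bR^2$, each with a \emph{label} $\lambda_\Pi:\Pi\to Z'$.
\begin{itemize}
\item
For $k\in\bZ$ and $1\leq i\leq n$, put $y_{k,i}=kT+i-\frac12$.
\emph{Row $(k,i)$} is the strip $\bR\times[y_{k,i}-\frac14,y_{k,i}+\frac14]$, and its label is the constant $(z_i,1)$.
\item
The \emph{columns} are the strips $[2lW,(2l+1)W]\times\bR$ with $l\in\bZ$.
We assign them \emph{types} $(i,j)$ by cycling through all $n^2$ ordered pairs.
A column of type $(i,j)$ has label $(x,y)\mapsto(\gamma_{ij}(y),1+1/W)$.
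\end{itemize}
The pattern has horizontal period $A=2n^2W$ and vertical period $2T$.
Every label is $1$-Lipschitz and takes values within distance $3$ of $o$.

Fix a sequence $W_1,W_2,\ldots$ in which every positive integer occurs infinitely often.
We will choose scales $r_m>0$ and sets
\[
S_m\subseteq X_m:=\bR^2\times r_1Z'\times\cdots\times r_mZ',
\]
identifying $X_{m-1}$ with $X_{m-1}\times\{o\}\subseteq X_m$.
Each $S_m$ will be a finite union of pairwise disjoint compact sets called \emph{sheets}.
Each sheet will be tiled by finitely many \emph{panels}, where a panel is an isometric embedding $\sigma:Q\to X_m$ of a compact axis-parallel rectangle with nonempty interior.
We begin with $S_0=[0,1]^2$, which is one sheet consisting of one panel.

Suppose $S_{m-1}$ has been constructed.
For each of its panels $\sigma:Q\to X_{m-1}$, let $Q_m$ be the rectangle obtained by shrinking $Q$ about its center by the factor $m/(m+1)$, and call $\sigma(Q_m)$ a \emph{core}.
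The cores are compact and pairwise disjoint.
Choose $\rho_m\in(0,1]$ smaller than the distance between any two sheets of $S_{m-1}$ and smaller than the distance between any two cores.
For $m\geq2$, require also that
\begin{equation}\label{eq:gaps}
\rho_m\leq\rho_{m-1}\exp(-10^{5m}).
\end{equation}
Put $r_m=\rho_m/16$.
For each panel $\sigma$ of $S_{m-1}$ and each strip $\Pi$ in the pattern of width $W_m$, consider the map
\begin{equation}\label{eq:sheet}
Q_m\cap r_m\Pi\to X_m,\qquad q\mapsto\big(\sigma(q),\lambda_\Pi(q/r_m)\big).
\end{equation}
Whenever its domain has nonempty interior, we declare its image to be a new sheet.
The set $S_m$ consists of the old sheets, with their old panels, together with the new sheets.

The map~\eqref{eq:sheet} multiplies each distance by a factor in $[1,\sqrt2]$.
Finitely many horizontal lines cut its domain into rectangles on which the label follows a single geodesic at a constant speed $s\in[0,1]$.
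On such a rectangle, two points that differ by $(x,y)$ have images at squared distance $x^2+(1+s^2)y^2$.
Stretching the vertical coordinate by $\sqrt{1+s^2}$ therefore turns the rectangle into a panel, and these are the panels of the new sheet.

The sheets of $S_m$ are pairwise disjoint.
New sheets over different panels lie over different cores.
Over one panel, rows are disjoint from rows, and columns from columns.
Finally, the last real coordinate equals $0$ on old sheets, $1$ on rows, and $1+1/W_m$ on columns.
This completes the induction, and we put $S=\bigcup_mS_m$.

\subsection{The Dimension and Distortion of the Construction}

\begin{lem}\label{lem:dimension}
The space $S$ is two-dimensional with constant $10^{10}$.
\end{lem}

\begin{proof}
Put $\rho_0=\infty$.
We first show that
\begin{equation}\label{eq:window}
\cN_S(R,r)\leq10^5(R/r)^2\qquad\text{whenever}\quad\rho_{m+1}\leq r\leq R\leq\rho_m.
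\end{equation}
The coordinate projection $S\to S_m$ is $1$-Lipschitz, and it moves points by at most $3(\sum_{k>m}r_k^2)^{1/2}\leq4r_{m+1}\leq r/4$.
It therefore suffices to cover a set $E\subseteq S_m$ of diameter at most $R$ by $10^5(R/r)^2$ sets of diameter at most $r/2$.
We use the fact that a planar set of diameter at most $R$ is covered by at most $M=(143R/r)^2$ squares of diameter $r/100$.
This settles the case $m=0$.

Let $m\geq1$.
By the choice of $\rho_m$, the projection of $E$ to $S_{m-1}$ lies in one sheet and meets at most one core.
That sheet is parametrized by a planar rectangle with distances multiplied by factors in $[1,\sqrt2]$, so $M$ sets suffice for $E\cap S_{m-1}$.
The remaining points of $E$ have the form~\eqref{eq:sheet} for a single panel $\sigma$.
Their parameters $q$ form a set of diameter at most $R$, which we cover by $M$ squares as above.
If $r\geq20r_m$, then the points over one square form a set of diameter at most $r/100+6r_m\leq r/2$.
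Otherwise, each square has diameter less than $r_m/5$, so it meets at most one rescaled row and one rescaled column.
The points over it then form at most two sets of diameter at most $\sqrt2\,r/100$.
Since $3M\leq10^5(R/r)^2$, this proves~\eqref{eq:window}.

Now suppose $[r,R]$ contains exactly $k$ of the numbers $\rho_1,\rho_2,\ldots$.
Submultiplicativity and~\eqref{eq:window} give $\cN_S(R,r)\leq10^{5(k+1)}(R/r)^2$.
This suffices when $k\leq1$.
When $k\geq2$, condition~\eqref{eq:gaps} gives $10^{5k}\leq\ln(R/r)$.
\end{proof}

\begin{lem}\label{lem:rigidity}
It holds that $c_2(\Gamma)\leq\sqrt{1+2n/L}\;c_2(S)$.
\end{lem}

\begin{proof}
Let $F:S\to\cH$ satisfy~\eqref{eq:embedding} for some $D\geq1$, and fix $\eps\in(0,1)$.
Below, $o(1)$ denotes a quantity that tends to $0$ as $\eps\to0$ with $\Gamma$, $L$, and $D$ fixed.

\medskip\noindent
\emph{Step 1: An extremal pair of derivatives.}
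Let $\cD\subseteq[1,D^2]^2$ be the closure of the set of pairs
\[
\big(\norm{\partial_1(F\circ\sigma)(p)}^2,\ \norm{\partial_2(F\circ\sigma)(p)}^2\big),
\]
where $\sigma$ ranges over all panels of $S$ and $p$ ranges over the interior points at which $F\circ\sigma$ is differentiable.
Let $\alpha$ be the largest first coordinate of a point of $\cD$, and let $\beta$ be the largest number with $(\alpha,\beta)\in\cD$.
On the compact set of $(\xi,\zeta)\in\cD$ with $\zeta\geq\beta+\eps$, the quantity $\alpha-\xi$ is positive, and hence bounded below.
Thus there is $\kappa\geq1$ such that
\begin{equation}\label{eq:support}
\xi\leq\alpha\quad\text{and}\quad\zeta\leq\beta+\eps+\kappa(\alpha-\xi)\qquad\text{for all }(\xi,\zeta)\in\cD.
\end{equation}
Choose integers $W$ and $P$, and define $A$ and $\theta$, so that
\[
W\geq\frac{100\kappa D^2}{\eps},\qquad A=2n^2W,\qquad P\geq\frac{17D^2A}{\eps^2},\qquad\theta=\frac1{PA}.
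\]
Finally, choose a panel $\sigma:Q\to S$ and an interior point $p$ of differentiability at which the partial derivatives $a$ and $b$ of $F\circ\sigma$ satisfy
\[
\norm{a}^2\geq\alpha-\theta,\qquad\norm{b}^2\geq\beta-\theta.
\]

\medskip\noindent
\emph{Step 2: Offsets.}
Consider a large $m$ with $W_m=W$, and write $r=r_m$.
Choose $q_0\in A\bZ\times2T\bZ$ within distance $A+2T$ of $p/r$, and put
\[
B=q_0+[0,PA]\times[0,(P+1)T].
\]
The set $rB$ lies within distance $O(r)$ of $p$ as $m\to\infty$, so it is contained in the interior of $Q_m$ for large $m$.
For each strip $\Pi$ and each $q\in B\cap\Pi$, define the \emph{offset}
\[
u_\Pi(q)=\frac{F\big(\sigma(rq),\lambda_\Pi(q)\big)-F(\sigma(p))}{r}-xa-yb,\qquad\text{where }(x,y)=q-p/r.
\]
Replacing $\lambda_\Pi(q)$ by $o$ changes this expression by at most $3D$.
By differentiability at $p$, the resulting expression tends to $0$ uniformly on $B$ as $m\to\infty$.
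We may therefore fix $m$ so that
\begin{equation}\label{eq:bounded}
\norm{u_\Pi}\leq4D\quad\text{on }B\cap\Pi\text{ for every }\Pi.
\end{equation}
Since the pattern is invariant under translation by $q_0$, we now shift coordinates so that $q_0=0$.

Where two strips cross, \eqref{eq:embedding} gives
\begin{equation}\label{eq:crossing}
\dist_{Z'}(\lambda_\Pi(q),\lambda_{\Pi'}(q))\leq\norm{u_\Pi(q)-u_{\Pi'}(q)}\leq D\dist_{Z'}(\lambda_\Pi(q),\lambda_{\Pi'}(q)).
\end{equation}
The sheet over $\Pi$ is itself tiled by panels of $S$.
Hence, writing $s=s(y)\in[0,1]$ for the speed of its label,
\begin{equation}\label{eq:inD}
\left(\norm{a+\partial_1u_\Pi}^2,\ \frac{\norm{b+\partial_2u_\Pi}^2}{1+s^2}\right)\in\cD\qquad\text{almost everywhere on }B\cap\Pi.
\end{equation}

\medskip\noindent
\emph{Step 3: The offset of a row is nearly constant over a typical period.}
For $0\leq k\leq P$, let $v_{k,i}(x)$ denote the offset of row $(k,i)$ at the point $(x,y_{k,i})$.
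By~\eqref{eq:inD} and Fubini's theorem, the map $x\mapsto xa+u_\Pi(x,y)$ is $\sqrt\alpha$-Lipschitz for almost every height $y$ in a row $\Pi$, and by continuity for every such height.
So $v=v_{k,i}$ satisfies $\norm{a+v'}^2\leq\alpha\leq\norm{a}^2+\theta$ almost everywhere.
Expanding the square and using~\eqref{eq:bounded} and $\norm{a}\leq D$ gives
\[
\int_0^{PA}\norm{v'}^2\,dx\leq\theta PA-2\ip{a}{v(PA)-v(0)}\leq17D^2.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:row}
\frac1P\sum_{h=0}^{P-1}\ \sup_{hA\leq x\leq(h+1)A}\norm{v_{k,i}(x)-v_{k,i}(hA)}^2\leq\frac{17D^2A}{P}\leq\eps^2.
\end{equation}

\medskip\noindent
\emph{Step 4: The offset of a column moves at most about $D$ times as fast as its label.}
Let $\Pi$ be a column of type $(i,j)$ that meets the interior of $B$.
Write $u=u_\Pi$, and let $\avg$ denote the average over $B\cap\Pi$.
This rectangle has width $W$ and height $(P+1)T$, so~\eqref{eq:bounded} gives
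\[
\norm{\avg\partial_1u}\leq8D/W,\qquad\norm{\avg\partial_2u}\leq8D/P.
\]
The first of these bounds shows that the column inherits a nearly maximal horizontal derivative:
\[
\avg\big(\alpha-\norm{a+\partial_1u}^2\big)\leq\alpha-\norm{a}^2-2\ip{a}{\avg\partial_1u}\leq\theta+\frac{16D^2}{W}\leq\frac{17D^2}{W}.
\]
The integrand on the left is nonnegative by~\eqref{eq:inD}.
Moreover, $1+s^2\leq2$ and $\avg s^2=d_{ij}^2/(LT)$.
Thus~\eqref{eq:support} and~\eqref{eq:inD} give
\[
\avg\norm{b+\partial_2u}^2\leq(\beta+\eps)\left(1+\frac{d_{ij}^2}{LT}\right)+\frac{34\kappa D^2}{W}.
\]
We subtract $\norm{b}^2+2\ip{b}{\avg\partial_2u}$, which is at least $\beta-\theta-16D^2/P\geq\beta-17D^2/W$.
Since $\beta\leq D^2$ and $51\kappa D^2/W\leq\eps$, we obtain
\begin{equation}\label{eq:column}
\avg\norm{\partial_2u}^2\leq\frac{D^2d_{ij}^2}{LT}+3\eps.
\end{equation}

\medskip\noindent
\emph{Step 5: An embedding of $\Gamma$.}
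Let $\Omega=\{0,\ldots,P-1\}^2\times[0,W]$ carry the uniform probability measure, and write $\norm{\cdot}_\Omega$ for the norm of the Hilbert space $\bL^2(\Omega;\cH)$.
For $\omega=(h,k,t)\in\Omega$, put
\[
V_i(\omega)=v_{k,i}(hA),\qquad V_i^+(\omega)=v_{k+1,i}(hA).
\]
We will estimate the distortion of $z_i\mapsto V_i$.

There is exactly one column of type $(i,j)$ contained in $[hA,(h+1)A]\times\bR$.
Let $x_{ij}(\omega)$ be the abscissa at distance $t$ to the right of its left edge, and let $w_{ij}(\omega,y)$ be its offset at $(x_{ij}(\omega),y)$.
Write $i_k=i$ for even $k$ and $i_k=j$ for odd $k$, so that $\gamma_{ij}(y_{k,i_k})=z_{i_k}$.
Define
\[
\Delta_{ij}(\omega)=w_{ij}(\omega,y_{k+1,i_{k+1}})-w_{ij}(\omega,y_{k,i_k}).
\]
For $0\leq k<P$, the intervals $[y_{k,i_k},y_{k+1,i_{k+1}}]$ have disjoint interiors, have length at most $T+n$, and lie in $[0,(P+1)T]$.
The Cauchy--Schwarz inequality and~\eqref{eq:column} therefore give
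\begin{equation}\label{eq:increment}
\norm{\Delta_{ij}}_\Omega^2\leq(T+n)\,\frac{(P+1)T}{P}\left(\frac{D^2d_{ij}^2}{LT}+3\eps\right)=\left(1+\frac{2n}{L}\right)D^2d_{ij}^2+o(1).
\end{equation}
Where this column crosses row $(k,i_k)$ or row $(k+1,i_{k+1})$, the two labels are at distance $1/W$.
By~\eqref{eq:crossing}, the two offsets differ there by at most $D/W\leq\eps$.
Applying~\eqref{eq:row} to these two rows for each $k$, we get
\begin{equation}\label{eq:compare}
\norm{\Delta_{ij}-(V^+_{i_{k+1}}-V_{i_k})}_\Omega\leq4\eps.
\end{equation}
Taking $j=i$ in~\eqref{eq:increment} and~\eqref{eq:compare} shows that $\norm{V_i^+-V_i}_\Omega=o(1)$ for every $i$.
For general $j$, we have $V_{i_{k+1}}-V_{i_k}=\pm(V_j-V_i)$ at every $\omega$, so the same two estimates give
\begin{equation}\label{eq:upper}
\norm{V_i-V_j}_\Omega\leq\sqrt{1+2n/L}\;D\,d_{ij}+o(1).
\end{equation}

For the lower bound, we use the crossing of the column of type $(i,i)$ with row $(k,j)$.
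The labels there are at distance at least $d_{ij}$, so~\eqref{eq:crossing} gives
\[
\norm{w_{ii}(\omega,y_{k,j})-v_{k,j}(x_{ii}(\omega))}\geq d_{ij}\qquad\text{for every }\omega.
\]
By~\eqref{eq:row}, the second term is within $\eps$ of $V_j$ in $\bL^2(\Omega;\cH)$.
By Cauchy--Schwarz and~\eqref{eq:column} with $d_{ii}=0$, the first term is within $\sqrt{6nT\eps}$ of $w_{ii}(\omega,y_{k,i})$.
The latter is within $2\eps$ of $V_i$ by~\eqref{eq:crossing} and~\eqref{eq:row}.
Hence
\begin{equation}\label{eq:lower}
\norm{V_i-V_j}_\Omega\geq d_{ij}-o(1).
\end{equation}
Since $\Gamma$ is finite, letting $\eps\to0$ in~\eqref{eq:upper} and~\eqref{eq:lower} gives $c_2(\Gamma)\leq\sqrt{1+2n/L}\,D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transference}]
Choose a finite $\Gamma\subseteq Z$ with $c_2(\Gamma)>D_0$, and rescale $Z$ so that $\Gamma$ has diameter at most $1$.
If $L$ is large enough, then Lemma~\ref{lem:rigidity} gives $c_2(S)>D_0$.
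Hence some finite $E\subseteq S$ has $c_2(E)>D_0$.
This set lies in some $X_m\cong\bR^{m+2}\times r_1Z\times\cdots\times r_mZ$, and Lemma~\ref{lem:dimension} applies to it.
\end{proof}

\subsection{Examples of Transference}

Our first example is the one needed for Theorem~\ref{thm:main}.
By a \emph{sign group}, we mean a group of diagonal matrices with diagonal entries $\pm1$.
We start from the following form of a result of Khot and Naor~\cite{KN}, which is proved in Appendix~\ref{app:standard}.

\begin{lem}\label{lem:code}
For every sufficiently large $k$, there is a sign group $K_0$ acting on $\bR^k$ such that the image of $\{\pm1\}^k$ in $\bR^k/K_0$ has Euclidean distortion at least $\sqrt{k}/10$.
\end{lem}

\begin{cor}[Orbit Spaces]\label{cor:signs}
For every $D_0\geq1$, there are a sign group $K$ acting on some $\bR^N$ and a finite set $E\subseteq\bR^N$, whose points lie in distinct orbits, such that $c_2(E,d_K)>D_0$ and $E$ is two-dimensional with constant $10^{10}$ in both the Euclidean metric and $d_K$.
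\end{cor}

\begin{proof}
Take $K_0$ from Lemma~\ref{lem:code} with $\sqrt k/10>D_0$, and let $Z=\bR^k/K_0$.
Let $\Gamma$ be the image of the vertices of the centered axis-parallel cube of diameter $1$.
Choose a vertex $\tilde z_i$ in each orbit $z_i$.
For each pair $(i,j)$, take the segment from $\tilde z_i$ to a nearest point of the orbit $z_j$.
Its image in $Z$ is a geodesic of the same length.
Construct $S$ from these geodesics, with $L$ so large that $c_2(S)>D_0$.

Now repeat the construction in $\bR^k$, using the vertices $\tilde z_i$, the segments, and the same numbers $\rho_m$.
Call the result $\tilde S$.
The quotient map restricts to a $1$-Lipschitz bijection $\tilde S\to S$ that matches sheets, panels, and cores.
Sheets and cores are therefore at least as far apart in $\tilde S$ as in $S$.
The new labels are again $1$-Lipschitz and within distance $3$ of the base point $(\tilde z_1,0)$.
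So the proof of Lemma~\ref{lem:dimension} applies to $\tilde S$ without change.

Each $X_m$ is isometric to a quotient of a Euclidean space by the sign group $K=K_0^m$.
We may thus take $E\subseteq\tilde S$ to be the preimage of a finite subset of $S$ with distortion greater than $D_0$.
\end{proof}

\begin{ex}[Wasserstein space]\label{ex:wasserstein}
Let $Z$ be the geodesic space of finitely supported probability measures on $\bR^3$ with the quadratic Wasserstein metric.
Andoni, Naor, and Neiman~\cite{ANN} showed that $c_2(Z)=\infty$.

Every finite subset of $r_1Z\times\cdots\times r_mZ$ embeds isometrically in $Z$.
To see this, dilate the $j$th measure by $\sqrt m\,r_j$, translate it by a vector $t_j$, and average the $m$ results.
When the vectors $t_j$ are sufficiently far apart, an optimal coupling moves no mass between clusters, since the clusters have equal masses and such mass could be rerouted within clusters at lower cost.
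Euclidean factors are handled by Dirac masses.
Theorem~\ref{thm:transference} now shows that $Z$ has finite subsets that are two-dimensional with constant $10^{10}$ and have arbitrarily large Euclidean distortion.
\end{ex}

\begin{ex}[Nonpositive curvature]\label{ex:hadamard}
Let $Z$ be the infinite binary tree with unit edges, for which $c_2(Z)=\infty$~\cite{Bou}.
Products of trees and Euclidean spaces are Hadamard spaces.
Hence uniformly doubling subsets of Hadamard spaces can have arbitrarily large Euclidean distortion.
By contrast, uniformly doubling subsets of a single tree have bounded Euclidean distortion~\cite{GKL}.
\end{ex}

\section{From Sign Groups to Affine Groups}\label{sec:affine}

We now simulate the action of a sign group by powers of one affine map.
The signals must be rigid enough that no other affine map produces a shortcut.

\begin{prop}\label{prop:transplant}
Let $G$ and $\ell$ be as in Theorem~\ref{thm:main}.
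Let $K$ be a sign group acting on $\bR^N$, and let $E\subseteq\bR^N$ be a finite set whose points lie in distinct orbits.
Then there are an affine isometry $J:\bR^N\to\bL^2(\bR^d)$ and $\nu>0$ such that $\norm{Jx}\in[\nu,2\nu]$ for $x\in E$, and for all distinct $x,y\in E$,
\begin{equation}\label{eq:transplant}
d_{\AGL}(Jx,Jy)\geq\tfrac12\,d_K(x,y),
\qquad
\inf_{g\in G}\big(\norm{g\cdot Jx-Jy}+\ell(g)\norm{Jx}\big)\leq2\,d_K(x,y).
\end{equation}
\end{prop}

The proof uses the decay of wavelet coefficients, a standard fact that is proved in Appendix~\ref{app:standard}.

\begin{lem}\label{lem:decay}
For all $f,f'\in\bL^2(\bR^d)$ and $\eps>0$, the set of $g\in\AGL$ with $|\ip{g\cdot f}{f'}|\geq\eps$ is compact.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:transplant}]
Fix $\eps>0$, to be chosen small at the end.

\medskip\noindent
\emph{Step 1: A rigid packet.}
Let $B_0,\ldots,B_d$ be disjoint closed balls in $\bR^d$ with affinely independent centers, and put $\mu=\sum_i(i+1)\mathbf 1_{B_i}$.
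Suppose $g\cdot\mu=\mu$.
Comparing suprema shows that $g$ preserves volume.
So $g$ preserves each ball, fixes each center, and equals $e$.

Choose orthonormal functions $\psi_1,\ldots,\psi_N$ supported in a closed ball disjoint from all the $B_i$, and put
\[
\Psi x=\sum_ix_i\psi_i,\qquad\Phi x=t\mu+\Psi x.
\]
We claim that for all sufficiently large $t$,
\begin{equation}\label{eq:packet}
\norm{g\cdot\Phi x-\Phi y}^2\geq\norm{x-y}^2-\eps\qquad\text{for all }g\in\AGL\text{ and }x,y\in KE.
\end{equation}
Otherwise, \eqref{eq:packet} fails for some fixed $x,y$ along sequences $t_j\to\infty$ and $g_j\in\AGL$.
Then $t_j\norm{g_j\cdot\mu-\mu}$ is bounded, so $g_j\cdot\mu\to\mu$.
By Lemma~\ref{lem:decay}, the $g_j$ lie in a compact set.
Every limit point fixes $\mu$, and so $g_j\to e$.
For large $j$, the functions $g_j\cdot\mu-\mu$ and $g_j\cdot\Psi x-\Psi y$ thus have disjoint supports.
The left-hand side of~\eqref{eq:packet} is then at least $\norm{g_j\cdot\Psi x-\Psi y}^2$, which tends to $\norm{x-y}^2$.
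This contradiction proves the claim.

Fix $t$ so that~\eqref{eq:packet} holds and $\nu:=t\norm{\mu}>\max_{x\in E}\norm{x}$.
Note that $\norm{\Phi x}^2=\nu^2+\norm{x}^2$ is constant on $K$-orbits.

\medskip\noindent
\emph{Step 2: A train of packets.}
Let $h_0,\ldots,h_{s-1}$ generate $K$, with $s\geq1$.
Choose an integer $b\geq2$ with $4\nu\sqrt{s/b}\leq\eps$, and put $M=b^s$.
For $0\leq k<M$ with base-$b$ digits $k_0,\ldots,k_{s-1}$, let $\pi(k)=\prod_ih_i^{k_i}\in K$.

There is $a\in G$ such that $a^k\neq e$ and $2\nu\,\ell(a^k)\leq\eps$ for $0<k<M$.
If $G$ is not discrete, then it is a Lie group of positive dimension, and we take $a$ sufficiently close to $e$ on a nontrivial one-parameter subgroup.
If $G$ is infinite and $\ell=0$, we only need an element of order at least $M$.
One exists by Burnside's theorem that a subgroup of $\GL(\bR^{d+1})$ of finite exponent is finite~\cite{Bur}.

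Choose $p\in\bR^d$ fixed by none of $a,\ldots,a^{M-1}$.
For $\delta>0$, let $\tau\in\AGL$ be the map $q\mapsto p+\delta q$, and define
\[
Jx=\frac1{\sqrt M}\sum_{k=0}^{M-1}(a^k\tau)\cdot\Phi(\pi(k)x).
\]
For small $\delta$, the terms are supported in disjoint neighborhoods of the points $a^kp$.
Then $J$ is an affine isometry and $\norm{Jx}=\norm{\Phi x}$, which lies in $[\nu,2\nu]$ for $x\in E$.

\medskip\noindent
\emph{Step 3: The upper bound.}
Given $x,y\in E$, choose $h\in K$ with $\norm{hx-y}=d_K(x,y)$.
Write $h=\prod_ih_i^{m_i}$ with $m_i\in\{0,1\}$, and put $m=\sum_im_ib^i$.
If no digit of $k$ equals $b-1$, then $k+m<M$ and $\pi(k+m)h=\pi(k)$.
In that case, the $k$th term of $a^m\cdot Jx$ equals the $(k+m)$th term of $J(hx)$.
At most $sM/b$ terms of each sum are left over, and so
\[
\norm{a^m\cdot Jx-J(hx)}\leq2\sqrt{s/b}\,\norm{\Phi x}\leq\eps.
\]
It follows that $\norm{a^m\cdot Jx-Jy}+\ell(a^m)\norm{Jx}\leq d_K(x,y)+2\eps$.

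\medskip\noindent
\emph{Step 4: The lower bound.}
For $g\in\AGL$, put $g_{kl}=\tau^{-1}a^{-l}ga^k\tau$, so that
\[
\ip{g\cdot Jx}{Jy}=\frac1M\sum_{k,l}\big\langle g_{kl}\cdot\Phi(\pi(k)x),\Phi(\pi(l)y)\big\rangle.
\]
By~\eqref{eq:packet}, every term of this sum is at most
\[
\eta:=\tfrac12\big(\norm{Jx}^2+\norm{Jy}^2-d_K(x,y)^2+\eps\big).
\]
By Lemma~\ref{lem:decay}, there is a compact set $\mathcal K\subseteq\AGL$, independent of $\delta$, $g$, and $x,y\in E$, such that every term with $g_{kl}\notin\mathcal K$ is at most $\eps/M$.
For $l\neq l'$, the map $g_{kl}g_{kl'}^{-1}=\tau^{-1}a^{l'-l}\tau$ sends $0$ to $(a^{l'-l}p-p)/\delta$.
We fix $\delta$ so small that none of these finitely many maps lies in $\mathcal K\mathcal K^{-1}$.
Then for each $k$, at most one $l$ has $g_{kl}\in\mathcal K$.
Hence $\ip{g\cdot Jx}{Jy}\leq\eta+\eps$, that is,
\[
\norm{g\cdot Jx-Jy}^2\geq d_K(x,y)^2-3\eps.
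\]
Since $E$ is finite, Steps~3 and~4 give~\eqref{eq:transplant} once $\eps$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each integer $j\geq1$, take $K_j$ and $E_j$ from Corollary~\ref{cor:signs} with $D_0=j$.
Take $J_j$ and $\nu_j$ from Proposition~\ref{prop:transplant}, and put $\cS_j=J_j(E_j)$.
All the conclusions persist when $E_j$, $\cS_j$, and $\nu_j$ are multiplied by a common positive scalar, so we may assume that $\nu_{j+1}\leq\nu_j/4$.
Then $\cS=\{0\}\cup\bigcup_j\cS_j$ is compact.

We first prove~(a).
By~\eqref{eq:transplant}, the metric $d_G$ on $\cS_j$ is within a factor of $2$ of $d_{K_j}$.
So each $\cS_j$ is two-dimensional with a universal constant $C_1$, in both the norm metric and $d_G$.
In either metric, the distance from $f$ to $f'$ lies between $|\norm{f}-\norm{f'}|$ and $\norm{f}+\norm{f'}$.
Thus $\cS_j$ has diameter at most $4\nu_j$ and is at distance at least $\nu_j/2$ from the rest of $\cS$.

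Consequently, a subset of $\cS$ of diameter at most $R$ either lies in one $\cS_j$ or meets only those $\cS_j$ with $\nu_j\leq2R$.
In the second case, the point $0$ and the sets $\cS_j$ with $\nu_j\leq r/4$ together have diameter at most $r$.
The other sets are covered by at most
\[
\sum_{j:\ r/4<\nu_j\leq2R}C_1(4\nu_j/r)^2\ln(4e\nu_j/r)\leq128\,C_1(R/r)^2\ln(8eR/r)
\]
sets of diameter at most $r$.
This proves~(a).

For~(b), the comparison with norms and~\eqref{eq:transplant} show that $d_{\AGL}$ is a metric on $\cS$.
Let $\Theta$ satisfy~\eqref{eq:stable}, and suppose the infimum in~(b) is some $c>0$.
For every $g\in G$, the triangle inequality gives
\[
\norm{\Theta(f)-\Theta(f')}\leq C\big(\norm{g\cdot f-f'}+\ell(g)\norm{f}\big).
\]
Combining this with~\eqref{eq:transplant}, we find that for all $x,y\in E_j$,
\[
\tfrac c2\,d_{K_j}(x,y)\leq\norm{\Theta(J_jx)-\Theta(J_jy)}\leq2C\,d_{K_j}(x,y).
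\]
Hence $j<c_2(E_j,d_{K_j})\leq4C/c$ for every $j$, which is a contradiction.
\end{proof}

\section{Conclusion}

We have determined when the stability bounds for affine pooling can be paired with a lower Lipschitz bound.
For closed affine groups acting on $\bL^2(\bR^d)$:
\begin{itemize}
\item exact invariance is compatible with sensitivity precisely for finite groups;
\item group-Lipschitz stability is compatible with sensitivity precisely for discrete groups; and
\item neither answer changes if the data are assumed to be compact and two-dimensional.
\end{itemize}
A lower Lipschitz guarantee for a stable pooling network must therefore use more than the intrinsic dimension of the data, for example a bound on the resolution or on the number of samples.

These are worst-case statements, and several questions remain.
Our argument uses compactness, so it gives no rate at which the distortion grows with the number of signals.
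Proposition~\ref{prop:log} shows that the loss is at most logarithmic in the resolution, and it would be interesting to find its true order.
The construction also relies on having two independent directions, and we do not know whether subsets of orbit spaces with Assouad dimension less than two always embed in Hilbert space.
Finally, Step~4 of Lemma~\ref{lem:rigidity} compares two quadratic energies.
This leaves open whether features measured in an $\ell^p$ norm with $p>2$ can be stable and sensitive on all doubling data.

\appendix

\section{Proofs of Standard Facts}\label{app:standard}

\subsection{Proof of Proposition~\ref{prop:log}}

For $j\geq1$, let $\mathcal T_j$ be a maximal $2^{-j}$-separated subset of $(\cS,d_G)$, and define
\[
\Theta(f)=\Big(j^{-1}\max\{2^{1-j}-d_G(f,\psi),0\}\Big)_{j\geq1,\ \psi\in\mathcal T_j}.
\]
Since $d_G(f,\psi)^2=\norm{f}^2+\norm{\psi}^2-2\sup_{g\in G}\ip{f}{g\cdot\psi}$, this invariant map is computed from $\norm{f}$ and fully pooled wavelet coefficients.
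By the doubling property, the number of nonzero coordinates at level $j$ is bounded independently of $f$ and $j$.
Each of them is $j^{-1}$-Lipschitz, so $\Theta$ is a Lipschitz map into $\ell^2$.

Given $f,f'\in\cS$ with $\delta=d_G(f,f')>0$, choose $j$ with $3\cdot2^{-j}\leq\delta<6\cdot2^{-j}$, and choose $\psi\in\mathcal T_j$ within $2^{-j}$ of $f$.
The corresponding coordinate vanishes at $f'$, while at $f$ it is at least $2^{-j}/j\geq\delta/(6\log_2(6/\delta))$.
\qed

\subsection{Proof of Lemma~\ref{lem:code}}

A Hamming ball of radius $k/10$ in $\mathbb F_2^k$ has at most $2^{0.47k}$ points.
By the Gilbert--Varshamov bound, there is a linear code $\mathcal C\leq\mathbb F_2^k$ of dimension at least $k/2$ whose nonzero words have weight at least $k/10$.
Let $K_0$ be the dual code, acting by sign changes, so that $|K_0|\leq2^{k/2}$.

Suppose $F:\{\pm1\}^k\to\cH$ satisfies $d_{K_0}(x,y)\leq\norm{F(x)-F(y)}\leq Dd_{K_0}(x,y)$.
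Then $F$ is $K_0$-invariant, so its Fourier--Walsh coefficients $\widehat F(w)$ vanish for $w\notin\mathcal C$.
Let $x,y$ be independent uniform points of the cube, and let $x^{(i)}$ denote $x$ with its $i$th sign changed.
Parseval's identity gives
\[
\mathbb E\norm{F(x)-F(y)}^2
=2\sum_{w\neq0}\norm{\widehat F(w)}^2
\leq\frac{20}{k}\sum_w|w|\,\norm{\widehat F(w)}^2
=\frac5k\sum_{i=1}^k\mathbb E\norm{F(x)-F(x^{(i)})}^2
\leq20D^2.
\]
The probability that $y$ is within Hamming distance $k/10$ of the orbit of $x$ is at most $2^{-0.03k}$, which is at most $1/2$ for large $k$.
Hence $\mathbb E\,d_{K_0}(x,y)^2\geq\frac12\cdot\frac{4k}{10}$, and $D^2\geq k/100$.
\qed

\subsection{Proof of Lemma~\ref{lem:decay}}

The set in question is closed, so it suffices to show that $\ip{g\cdot f}{f'}$ vanishes at infinity.
By density, we may assume that $f$ and $f'$ are bounded and supported in a centered ball $B$ of radius $R$.
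Let $g=(A,b)$, and let $s_1,\ldots,s_d$ be the singular values of $A$.
The ellipsoid $gB$ lies in a box with side lengths $2Rs_i$, and $B$ lies in a parallel cube with side length $2R$.
Therefore,
\[
|\ip{g\cdot f}{f'}|\leq\norm{f}_\infty\norm{f'}_\infty\frac{|gB\cap B|}{|\det A|^{1/2}}\leq(2R)^d\norm{f}_\infty\norm{f'}_\infty\prod_{i=1}^d\min\{s_i,s_i^{-1}\}^{1/2}.
\]
A positive lower bound on the left-hand side confines every $s_i$ to a compact subset of $(0,\infty)$.
It also forces $gB$ to meet $B$, which then bounds $b$.
\qed

\end{document}
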